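# An Exact Harmonic Balance for Delayed Negative Cyclic Feedback with Analytic Monotone Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harmonic balance describes the oscillations of a gene regulatory loop by amplitude equations that do not contain the delay and a phase equation that does. The method rests on a sinusoidal approximation. We prove that its structure is exact for negative feedback loops of any length with linear degradation and analytic regulation functions that have nonvanishing slopes and preserve a bounded box. The periodic orbits for all delays together are nested. Each amplitude $A$ that occurs determines one waveform, one frequency $\omega(A)$ and one kinetic lag $\Lambda(A)$. This waveform is a solution at total delay $\tau$ exactly when $\omega(\tau+\Lambda)$ is an odd multiple of $\pi$. It is exponentially stable exactly when that multiple is $\pi$ and $\pi/\omega-\Lambda$ has positive derivative in $A$. Consequently, a longer delay widens the range of every species in every exponentially stable oscillation, and a single delay threshold separates global stability from the existence of oscillations. For Hill kinetics with coefficients at least one, the amplitudes fill an explicit interval, so one curve carries all periodic orbits at all delays. We also prove that the harmonic balance phase formula is exact for rings of identical repressors, and that the period increases with the amplitude for a class of odd saturating nonlinearities.

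## 1 Introduction

Delayed negative feedback drives many cellular clocks, including the Hes7 segmentation clock (Hirata et al., 2004) and the repressilator (Elowitz and Leibler, 2000). To understand or design such a clock, one needs to know which waveforms the loop can produce, which of them are stable, and how they change with the parameters.

Harmonic balance gives approximate answers (Rapp, 1976). Hori and Hara (2012) developed it for delayed gene loops with several nonlinearities, and their analysis has three parts. Bias and gain equations, in which no delay appears, relate amplitude to frequency. The phase equation

$$\omega\tau+\sum_i\arctan(\omega/a_i)=(2k+1)\pi \tag{1}$$

relates the frequency to the total delay $\tau$ and the degradation rates $a_i$. Finally, an empirical stability test selects $k=0$. All three parts presuppose a nearly sinusoidal waveform.

The rigorous theory mostly concerns one delay at a time. Mallet-Paret and Smith (1990) and Mallet-Paret and Sell (1996a,b) proved Poincaré–Bendixson theorems and showed that the periodic orbits of a fixed system have disjoint planar projections. Periodic orbits are known to exist for suitable long delays (Enciso, 2007) and when the equilibrium is unstable (Ivanov and Lani-Wayda, 2024).

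To our knowledge, a description across delays is available only for scalar equations, where the closest work is that of López-Nieto. He characterized periodic orbits and their stability by a period map under an even–odd symmetry (López-Nieto, 2020). Without symmetry, he showed that the orbits on a branch are nested and parametrized by amplitude (López-Nieto, 2025). We therefore claim no novelty for Theorem 1 in the scalar case. However, even one gene with its mRNA and protein is not scalar.

Our goal is to show that all three parts of harmonic balance have exact counterparts for loops of any length. We assume linear degradation and analytic monotone regulation (Assumption 1). The rates, nonlinearities and delays may all differ between species. The main results are the following.

- All periodic solutions, for all delays, form one nested family indexed by amplitude (Theorem 1). For Hill kinetics we determine the set of amplitudes exactly (Theorem 3 and Corollary 1).
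- One scalar equation, the exact form of (1), selects the members that occur at a given delay (Theorem 2).
- The index $k$ and the sign of one derivative decide exponential stability (Theorem 4).
- If the loop has a periodic solution, it has a larger one at every longer delay (Theorem 5).

The method is to cut the loop open and repeat it as an infinite chain without delay. Oscillations with different delays and periods then solve the same equation. We count the sign changes of their difference, following Mallet-Paret, Smith and Sell, and average over both phases. The average loss of sign changes is zero, which prevents the orbits from touching.

Section 2 introduces the model, and Section 3 develops the averaged count. Section 4 derives the profiles of oscillations and their stability. Section 5 treats three classes of oscillators. Biological insights and conclusions follow in Sections 6 and 7.

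## 2 Model Description and Waves

### 2.1 Dynamical model

We consider

$$\dot X_i(t)=a_i\big[F_i(X_{i-1}(t-\tau_i))-X_i(t)\big],\qquad i=1,\dots,n, \tag{2}$$

where $X_0=X_n$, $a_i>0$ and $\tau_i\ge0$. The total delay is $\tau=\sum_i\tau_i$. The following is assumed throughout.

**Assumption 1.** *There are compact intervals $J_i$, with $J_0=J_n$, such that $F_i$ is real analytic near $J_{i-1}$, has nonvanishing derivative there, and maps $J_{i-1}$ into the interior of $J_i$. An odd number of the $F_i$ are decreasing.*

The box $\prod_iJ_i$ is forward invariant, and all solutions below take values in it. The composite $G=F_n\circ\dots\circ F_1$ is decreasing, so there is exactly one equilibrium $X^*$.

A *Hill network* with $N$ genes is the case $n=2N$ in which mRNAs and proteins alternate. For odd $i$, $F_i(v)$ is a positive multiple of $1/(1+v^{\nu_i})$ or $v^{\nu_i}/(1+v^{\nu_i})$, with $\nu_i\ge1$ and an odd number of repressors. For even $i$, it is a positive multiple of $v$. This is the model of Hori and Hara (2012) without their homogeneity assumption.

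Hill networks satisfy Assumption 1. Take $J_0=[\varepsilon,R]$ with $R>G(0)$ and $0<\varepsilon<G(R)$, and let the other $J_i$ be its successive images, slightly enlarged. Every nonnegative solution enters this box, because passing upper and lower limits around the loop gives $G(G(0))\le\liminf X_n\le\limsup X_n\le G(0)$.

### 2.2 Waves of the open chain

Let $\sigma_i$ be the sign of $F_1'\cdots F_i'$, with $\sigma_0=1$, and put

$$x_i(t)=\sigma_i\big[X_i(t+\tau_1+\dots+\tau_i)-X_i^*\big],\qquad 0\le i\le n.$$

Then (2) becomes

$$\dot x_i=a_i\big[f_i(x_{i-1})-x_i\big],\qquad f_i(0)=0,\quad f_i'>0, \tag{3}$$

together with $x_n(t)=-x_0(t+\tau)$. We transform the intervals accordingly and extend (3) to all $i\in\mathbb Z$ by $a_{i+n}=a_i$, $f_{i+n}(v)=-f_i(-v)$ and $J_{i+n}=-J_i$. The static characteristic and the loop gain are

$$g=-f_n\circ\dots\circ f_1,\qquad K=|g'(0)|.$$

**Definition.** A *wave* is a nonconstant time-periodic solution $x=(x_i)_{i\in\mathbb Z}$ of (3) such that, for some $\theta\in\mathbb R$,

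$$x_{i+n}(t)=-x_i(t+\theta). \tag{4}$$

Its *amplitude* is $A=\max x_0$. The set of all amplitudes is denoted by $\mathcal A$.

Bounded solutions of (3) on $\mathbb R$ satisfy

$$x_i(t)=\int_0^\infty a_ie^{-a_is}f_i(x_{i-1}(t-s))\,ds. \tag{5}$$

By (3) and (5), any component of a wave determines all the others. Thus all components have the same minimal period $T$, and $\theta$ is unique modulo $T$. The periodic solutions of (2), always understood to be nonconstant, are exactly the waves with $\theta\equiv\tau \pmod T$. The set of waves does not depend on the delays.

### 2.3 Known results

We use standard Floquet theory and the Hopf bifurcation theorem (Hale and Verduyn Lunel, 1993), and two further results.

**(R1)** Periodic solutions of autonomous analytic differential equations with finitely many constant delays are analytic (Nussbaum, 1973). Since we may take $\theta>0$, waves are analytic.

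**(R2)** The limit set of a solution of (2) is a periodic orbit or contains the equilibrium (Mallet-Paret and Smith, 1990, for $\tau=0$; Mallet-Paret and Sell, 1996b, for $\tau>0$).

## 3 Averaged Counting of Sign Changes

### 3.1 Sign changes in a linear chain

The difference of two solutions of (3) solves a *linear chain*

$$\dot w_i=-a_iw_i+q_i(t)w_{i-1},\qquad q_i>0. \tag{6}$$

For waves the $q_i$ are smooth. The derivative $p=\dot x$ of a wave solves the *variational chain*, which is (6) with $q_i=a_if_i'(x_{i-1})$.

For $I=[\alpha,\beta]$, let $S_i(I)$ be the number of sign changes of $w_i$ on $I$. Let $V_{j,l}(t)$ be the number of sign changes in $w_j(t),\dots,w_l(t)$. Zeros are ignored in both counts.

**Lemma 1.** *Let $w$ solve (6) on $I$ for $j<i\le l$. Every alternating sequence of signs that occurs along the path*
$$w_l|_I,\ w_{l-1}(\beta),\ \dots,\ w_j(\beta)$$
*also occurs along the path*
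$$w_l(\alpha),\ \dots,\ w_{j+1}(\alpha),\ w_j|_I.$$

**Proof.** The first path can be turned into the second one index at a time, so let $l=j+1$. Suppose $w_l$ has alternating signs at $t_0<\dots<t_r$. The derivative of $e^{a_lt}w_l$ has the sign of $w_j$. Hence $w_j$ has the sign of $w_l(t_m)$ somewhere in $(t_{m-1},t_m)$, for $1\le m\le r$. Likewise, either $w_l(\alpha)$ has the sign of $w_l(t_0)$, or $w_j$ has that sign somewhere in $(\alpha,t_0)$. Both paths end with $w_j(\beta)$. □

If $w_j(\alpha)\ne0$ and $S_j(I)<\infty$, it follows that

$$D_{j,l}(I):=V_{j,l}(\alpha)+S_j(I)-S_l(I)-V_{j,l}(\beta)\ \ge\ 0. \tag{7}$$

This loss of sign changes is additive over adjacent index ranges when no component vanishes at $\alpha$ or $\beta$.

We call $w$ *regular* if $w_i(t)=0$ always implies $w_{i-1}(t)w_{i+1}(t)<0$. In a regular solution, adjacent components never vanish together, and all zeros are simple.

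**Lemma 2.** *Let $w$ solve a smooth linear chain on $\mathbb Z\times\mathbb R$, and suppose the orders of its zeros have a common finite bound. If $w$ is not regular, there are $j<l$ in $n\mathbb Z$ and an interval $I$, at whose end points no component vanishes, such that $D_{j,l}(I)\ge1$. This inequality persists for analytic solutions of linear chains whose components $j,\dots,l$ are uniformly close to those of $w$ on $I$.*

**Proof.** If $d$ consecutive components vanish at $t_0$, the last of them has a zero of order at least $d$. Vanishing components therefore come in finite blocks. Let regularity fail in the block

$$w_{i+1}(t_0)=\dots=w_{i+d}(t_0)=0,\qquad w_i(t_0)\,w_{i'}(t_0)\ne0,\qquad i'=i+d+1.$$

Either $d\ge2$, or $d=1$ and the displayed product is positive. By (6),

$$w_{i+r}(t)\sim C_r\,w_i(t_0)(t-t_0)^r,\qquad C_r>0,\quad 1\le r\le d.$$

Choose a short interval $I$ around $t_0$ whose end points avoid the countably many zeros of all components. Then $w_i$ and $w_{i'}$ have no zero on $I$. If $d\ge2$, we have $V_{i,i'}(\alpha)\ge d$ and $V_{i,i'}(\beta)\le1$. If $d=1$, these counts are $2$ and $0$. Thus $D_{i,i'}(I)\ge1$, and this persists under small perturbations. Enlarge $[i,i']$ to $[j,l]$ and use additivity and (7). □

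### 3.2 Regularity of waves and their variations

The next lemma compares waves without any relation between their periods or delays.

**Lemma 3.** *Let $x\neq\tilde x$ be waves. Then $x-\tilde x$, $x$ and $\dot x$ are regular.*

**Proof.** Suppose first that $\tilde x$ is not a time shift of $x$. Consider the family

$$w^{s,\tilde s}=x(\cdot+s)-\tilde x(\cdot+\tilde s),\qquad (s,\tilde s)\in\mathbb R/T\mathbb Z\times\mathbb R/\tilde T\mathbb Z .$$

Time shifts act on it by translations of the torus. By (4), so does the index shift $w_i\mapsto-w_{i+n}$.

Every component of every member is analytic and not identically zero. By compactness, the orders of the zeros at $t=0$ of the components $0,\dots,n-1$ are bounded. The two shifts extend this bound to all $t$ and $i$. Compactness and Rolle's theorem also bound $S_j(I)$ on the torus.

Fix $j<l$ in $n\mathbb Z$ and an interval $I$. Translations preserve Lebesgue measure, so

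$$\int V_{j,l}(\alpha)=\int V_{j,l}(\beta),\qquad \int S_j(I)=\int S_l(I).$$

Hence $\int D_{j,l}(I)=0$. Since (7) holds almost everywhere, $D_{j,l}(I)$ cannot be at least $1$ on a nonempty open set. By Lemma 2, every member is regular.

In the remaining cases, apply the same argument to the circle of time shifts of $x-\tilde x$, of $x$, or of $\dot x$. □

We also need an infinitesimal version, in which the period and the delay may vary.

**Lemma 4.** *Let $x$ be a wave and $p=\dot x$. Let $y$ solve the variational chain and satisfy, for some constants $\delta_1,\delta_2$,*

$$y(t+T)=y(t)-\delta_1p(t),\qquad y_{i+n}(t)=-(y_i+\delta_2p_i)(t+\theta). \tag{8}$$

*Then every nonzero linear combination of $y$ and $p$ is regular.*

**Proof.** By Lemma 3 we may assume that $y$ is not a multiple of $p$. We may also assume $\theta>0$, after adjusting $\delta_2$. The function $y+\delta_1tp/T$ is periodic, and together with $x$ it solves an autonomous analytic delay equation. So $y$ is analytic by (R1).

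No component of $y+cp$ vanishes identically. Otherwise the lower components would vanish by (6), and so would the higher ones, because they grow at most linearly as $t\to-\infty$.

Consider

$$w^{s,c}(t)=y(t+s)+(c+\delta_1s/T)\,p(t+s).$$

By (8), this family is parametrized by the cylinder $(s,c)\in\mathbb R/T\mathbb Z\times\mathbb R$, and time shifts and the index shift act by translations. As $c\to\pm\infty$, $w^{s,c}/c$ tends to $p(\cdot+s)$ with all derivatives, locally uniformly in $t$ and uniformly in $s$. As in Lemma 3, the orders of zeros and each of the four counts in (7) are therefore bounded on the cylinder.

Let $\Phi(s,c)$ be one of these counts and put $m(c)=\int_0^T\Phi(s,c)\,ds$. Because $p$ is regular, $\Phi(s,c)$ tends to the corresponding count for $p(\cdot+s)$ for almost every $s$. Thus $m$ has the same limit at $+\infty$ and $-\infty$. For every $\gamma$ it follows that

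$$\int_{-C}^{C}\big[m(c+\gamma)-m(c)\big]\,dc\to0\qquad(C\to\infty).$$

For $j,l\in n\mathbb Z$, the function $D_{j,l}(I)$ is a sum of two differences between a count and a translate of it. Its integral over $|c|\le C$ therefore tends to zero. By (7) it vanishes almost everywhere, and Lemma 2 completes the proof. □

## 4 Profiles of Oscillations

### 4.1 The waveform of oscillations

For a wave $x$, let $\Gamma_i$ be the closed curve traced by $(x_{i-1}(t),x_i(t))$.

**Theorem 1.** *Under Assumption 1 the following hold.*

*(a) Every component of a wave has exactly two critical points per period, both nondegenerate. Each $\Gamma_i$ is a Jordan curve around the origin.*

*(b) Each $A\in\mathcal A$ is the amplitude of exactly one wave, up to time shift. If $A<\tilde A$, then $\Gamma_i(A)$ lies in the interior of $\Gamma_i(\tilde A)$ for every $i$.*

*(c) The set $\mathcal A$ is open. The wave, suitably phased, and its period $T(A)$ are $C^1$ in $A$. For every $i$,*
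$$\frac{d}{dA}\max x_i>0>\frac{d}{dA}\min x_i .$$

**Proof.** (a) By Lemma 3, $x(\cdot+h)-x$ is regular for $0<h<T$. So $\Gamma_i$ is a Jordan curve, and so is its homeomorphic image $(x_i,\dot x_i)$. The crossings of a Jordan curve with a transversal vertical line alternate in direction along the line. Here all rightward crossings lie above the horizontal axis and all leftward crossings lie below it. Hence $x_i$ takes each noncritical value at most twice per period. Its critical points are nondegenerate by Lemma 3, so there are exactly two.

If $x_i$ had one sign, (5) would give $x_{i+n}$ the same sign, contrary to (4). So $x_i$ has two simple zeros per period, and the curve surrounds the origin.

(b) Take two waves that are not time shifts of each other. By Lemma 3 their curves $\Gamma_i$ are disjoint, and by (a) they are nested. Nesting gives strict inclusion of the ranges of both $x_{i-1}$ and $x_i$. Consecutive planes share a coordinate, so the order is the same for all $i$ and agrees with the order of amplitudes.

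(c) Let $C_{\rm per}$ be the space of continuous $1$-periodic functions. For $u\in C_{\rm per}$ with values in the interior of $J_0$ and for $T>0$, set $x_0(t)=u(t/T)$ and define $x_1,\dots,x_n$ by (5). Consider

$$\mathcal F(u,T,\theta):=\big(u+x_n(T\,\cdot\,-\theta),\ f_n(x_{n-1}(0)),\ x_n(0)\big)=(0,-A,-A). \tag{9}$$

The wave of amplitude $A$ solves (9) when the minimum of $x_n$ is placed at $t=0$. Conversely, by (a), a nonconstant solution of (9) with $A>0$ is a wave of amplitude $A$.

Since (5) gains one derivative, $\mathcal F$ is a $C^1$ map into $C_{\rm per}\times\mathbb R^2$, and its derivative is the identity plus a compact operator. Let $(v,\delta_1,\delta_2)$ lie in the kernel of this derivative at a wave. The corresponding variation of $x_0$ at fixed $t$ is

$$y_0(t)=v(t/T)-\delta_1t\,p_0(t)/T.$$

The variations $y_0,\dots,y_n$ extend to a solution of the variational chain satisfying (8), with $y_{n-1}(0)=y_n(0)=0$. Lemma 4 gives $y=0$. Hence $\delta_1=\delta_2=0$ and $v=0$.

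The derivative is therefore invertible. The inverse function theorem gives waves for all nearby $A$, with $C^1$ dependence. The resulting $T(A)$ is the minimal period, since minimal period $1$ is an open condition in $C_{\rm per}$.

From now on let $y=\partial_Ax$. It satisfies (8) with $(\delta_1,\delta_2)=(T',\theta')$. It is not a multiple of $p$, because $y_n(0)=-1$ and $p_n(0)=0$. By Lemma 4, $y_{i-1}p_i-y_ip_{i-1}$ never vanishes. In particular $y_i\ne0$ at the extrema of $x_i$. These values of $y_i$ are the derivatives of the extreme values, and (b) fixes their signs. □

For later use, evaluation at a maximum of $x_i$ determines the sign of the nonvanishing Wronskian:

$$W_i:=\dot y_ip_i-y_i\dot p_i=q_i\,(y_{i-1}p_i-y_ip_{i-1})>0. \tag{10}$$

### 4.2 The frequency and phase of oscillations

At a zero of $p_i$ we have $\dot p_i=q_ip_{i-1}$. So $x_{i-1}$ is falling at a maximum of $x_i$ and rising at a minimum. We can therefore label the critical points of $x_i$ as $t_{i,m}$, with maxima at even $m$, so that

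$$t_{i-1,m}<t_{i,m}<t_{i-1,m+1},\qquad t_{i,m+2}=t_{i,m}+T. \tag{11}$$

The *kinetic lag* of stage $i$ is the mean of its peak lag and its trough lag,

$$\Lambda_i=\tfrac12\sum_{m=0,1}(t_{i,m}-t_{i-1,m})>0.$$

We put

$$\Lambda=\sum_{i=1}^n\Lambda_i,\qquad \omega=\frac{2\pi}{T},\qquad \Theta=\frac T2-\Lambda .$$

These are functions of $A$ that do not depend on the delays.

**Theorem 2.** *The wave of amplitude $A$ is a periodic solution of (2) at total delay $\tau\ge0$ if and only if*

$$\omega(A)\,\big(\tau+\Lambda(A)\big)=(2k+1)\pi \tag{12}$$

*for an integer $k\ge0$. Equivalently, $\tau=\Theta(A)+kT(A)$. The function $\Theta$ is $C^1$ on $\mathcal A$.*

**Proof.** The shift in (4) takes maxima of $x_n$ to minima of $x_0$ and preserves the order of critical points. Hence

$$t_{n,m}+\theta=t_{0,m+2k+1} \tag{13}$$

for an integer $k$ independent of $m$. Averaging over $m=0,1$ gives $\theta+\Lambda=(2k+1)T/2$. The admissible shifts form one class modulo $T$, so they are exactly the numbers $\Theta+kT$. A nonnegative shift has $k\ge0$ because $\Lambda>0$.

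Along the local family obtained from (9), $\Lambda$ is continuous, so $k$ is constant. Thus $\Theta=\theta-kT$ is $C^1$. □

We call a periodic solution *slow* if $k=0$. The next proposition shows that (12) reduces to (1) at small amplitude. For $K>1$, define $\omega_H>0$ and $\tau_H\in\mathbb R$ by

$$\prod_{i=1}^n(1+\omega_H^2/a_i^2)=K^2,\qquad \omega_H\tau_H+\sum_{i=1}^n\arctan(\omega_H/a_i)=\pi .$$

**Proposition 1.** *If $K>1$, then $\mathcal A$ contains all small positive numbers. As $A\to0$,*
$$\omega\to\omega_H,\qquad \omega\Lambda_i\to\arctan(\omega_H/a_i),\qquad \Theta\to\tau_H.$$

**Proof.** The characteristic equation of the equilibrium is

$$\prod_{i=1}^n(1+\lambda/a_i)+Ke^{-\lambda\tau}=0. \tag{14}$$

Choose $\tau>0$ congruent to $\tau_H$ modulo $2\pi/\omega_H$. The only imaginary roots are then one simple pair of frequency $\omega_H$. They cross the axis transversally, since

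$$\operatorname{Re}\,(d\lambda/d\tau)^{-1}=\sum_i(a_i^2+\omega_H^2)^{-1}>0.$$

The Hopf theorem gives a continuous branch of small periodic solutions. After division by their amplitudes, these converge to the sinusoidal eigenfunction. By Theorem 1(b) they are the only waves of small amplitude, and the limits follow. □

### 4.3 The range of amplitudes

We first show that a family of waves can end at a positive amplitude only if its delay tends to infinity.

**Lemma 5.** *If $A_r\in\mathcal A$ and $A_r\to A>0$ with $A\notin\mathcal A$, then $T(A_r)\to\infty$ and $\Theta(A_r)\to+\infty$.*

**Proof.** The waves and their derivatives are uniformly bounded, and $x_0$ takes the values $0$ and $A_r$. So the periods are bounded below. If a subsequence of periods were bounded above, the Arzelà–Ascoli theorem would give a wave of amplitude $A$. Hence $T(A_r)\to\infty$.

Divide the derivative $p$ of the $r$-th wave by $\|p_0\|_\infty$, and shift time so that this norm is attained at $0$. We have $\|p_i\|_\infty\le C\|p_{i-1}\|_\infty$ and $\|p_{i+n}\|_\infty=\|p_i\|_\infty$. Any subsequence therefore has a further subsequence converging locally uniformly to a bounded solution $w$ of a linear chain, with $|w_0(0)|=1$.

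Since the periods diverge, $w_0$ has at most two sign changes on $\mathbb R$. It thus has a first sign $\epsilon$, meaning that for some $t_1$,

$$\epsilon w_0\ge0\ \text{ on }(-\infty,t_1],\qquad \epsilon w_0(t_1)>0.$$

Integrating (6) from $-\infty$ shows that $w_1,\dots,w_n$ have the same property.

For large $r$, the numbers $p_0(t_1),\dots,p_n(t_1)$ therefore have one sign. By (11), $t_1\in(t_{i,m},t_{i,m+1})$ with the same $m$ for $0\le i\le n$. Then (13) gives $\Theta=t_{0,m+1}-t_{n,m}>0$.

If $\Theta(A_r)$ had a finite accumulation point $\theta$ along this subsequence, then $w_n=-w_0(\cdot+\theta)$ would have first sign $-\epsilon$. This is a contradiction, so $\Theta(A_r)\to+\infty$. □

**Theorem 3.** *Every $A\in\mathcal A$ satisfies $g(g(A))>A>0$. Conversely, let $K>1$, and let $M$ be the smallest positive fixed point of $g\circ g$. Then every $A\in(0,M)$ is the amplitude of a wave.*

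**Proof.** By (5), $\max x_i<f_i(\max x_{i-1})$. Applying this $2n$ times and using (4) gives $A<g(g(A))$.

Let $K>1$. By Proposition 1 and Theorem 1(c), the first component of $\mathcal A$ is an interval $(0,\bar A)$, and $\bar A\le M$ by the first assertion. Suppose $\bar A<M$, and take waves $x^r$ with amplitudes increasing to $\bar A$. Their periods diverge by Lemma 5.

Call $v$ a *plateau value* if $x^r_0(t_r+\cdot)\to v$ locally uniformly along some subsequence, for some times $t_r$. Such a value exists, because $x_0^r$ is bounded and is monotone on an interval of length at least $T(A_r)/2$. Every plateau value is at most $\bar A$.

If $v$ is a plateau value, then by (5) and (4) so is $g(v)$. Moreover $v\ne0$, since the curves $\Gamma_1(A_r)$ enclose a fixed curve around the origin. Replacing $v$ by $g(v)$ if necessary, we have $0<v<M$. The iterates of $v$ under $g\circ g$ are plateau values and increase to $M>\bar A$, a contradiction. □

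### 4.4 The stability of oscillations

Fix a periodic solution with $\tau=\Theta(A)+kT(A)\ge0$. We call it *exponentially stable* if the Floquet multiplier $1$ is algebraically simple and all other multipliers lie inside the unit circle.

A *loop perturbation* is a solution $z$ of the variational chain with $z_{i+n}(t)=-z_i(t+\tau)$, that is, a solution of the linearization of (2). Its state at time $t$ is the list

$$z_0(t),\ z_1(t),\ \dots,\ z_n(t),\quad\text{followed by } z_n(s)\text{ as } s\text{ decreases from } t\text{ to } t-\tau .$$

More generally, a *state* is any such list whose last value is the negative of its first. Let $\mathcal V(z;t)$ be the number of sign changes in the list, rounded up to an odd number. No rounding occurs if $z_0(t)\ne0$.

This is the discrete Lyapunov functional of Mallet-Paret and Smith (1990) and Mallet-Paret and Sell (1996a, Theorem 2.1). It is lower semicontinuous in the state and nonincreasing along loop perturbations. We need three further properties.

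**(V1)** $\mathcal V(p;t)=2k+1$. Indeed, by (11), each sign change along the list lowers by one the label $m$ of the interval $(t_{i,m},t_{i,m+1})$ containing the current time. By (13) the total decrease is $2k+1$. This computes the value when no $p_i(t)$ vanishes, and monotonicity gives it for all $t$.

**(V2)** Suppose $w$ is regular and defines a state at time $t$. Suppose also that $w_0(t)\ne0$ or that $w$ is a loop perturbation. Then $\mathcal V$ is constant on a $C^1$ neighborhood of this state. Indeed, by regularity each zero inside the list gives exactly one sign change, also after a perturbation. If the two end values vanish, regularity and the loop relation give equal signs next to the two ends. The unrounded count is then even, and a perturbation adds at most one.

**(V3)** Suppose $w$ solves (6) on $[\alpha,\beta]$ for $1\le i\le n$ and defines states at $\alpha$ and $\beta$, with $w_0(\alpha)w_0(\beta)\ne0$. Prepending $w_n|_{[\alpha-\tau,\alpha]}$ to both paths in Lemma 1 gives

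$$\mathcal V(w;\alpha)+S_0([\alpha,\beta])\ \ge\ \mathcal V(w;\beta)+S_n([\alpha-\tau,\beta-\tau]). \tag{15}$$

If no component vanishes at $\alpha$ or $\beta$ and the counts are finite, the two sides differ by $D_{0,n}([\alpha,\beta])$. For a loop perturbation this gives $D_{0,n}([\alpha,\beta])=\mathcal V(w;\alpha)-\mathcal V(w;\beta)$.

The next lemma is a version of the Floquet theory of Mallet-Paret and Sell (1996a). We include its short proof.

**Lemma 6.** *Let $\zeta$ be a Floquet eigenfunction with multiplier $\mu$. Assume $|\mu|=1$, or else $|\mu|>1$ and $k=0$. Then $\mu$ is real and positive. Every nonzero element of $E=\operatorname{span}(p,\operatorname{Re}\zeta,\operatorname{Im}\zeta)$ is regular and has $\mathcal V\equiv2k+1$.*

**Proof.** Apply (R1) to $x$ together with the periodic factor of $\zeta$. This shows that the elements of $E$ are analytic. By (6) and the loop relation, no component of a nonzero element vanishes identically. Since $E$ is finite dimensional and invariant under the time shift by $T$, the orders of zeros are bounded.

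Let $0\neq z\in E$. We claim that $\mathcal V(z;t)$ is constant in $t$. If $|\mu|=1$, then $z(\cdot+rT)\to z$ along a sequence $r\to\infty$, and the claim follows from monotonicity and semicontinuity. Now let $|\mu|>1$ and $k=0$. If $z$ has a nonzero component $cp$, then $z(\cdot-rT)\to cp$. Hence $\mathcal V(z;t)\equiv1$ by (V1), (V2) and monotonicity. Semicontinuity extends this to the remaining elements.

By (V3) and Lemma 2, $z$ is regular. So $z\mapsto(z_0(t),z_1(t))$ is injective on $E$ for each $t$. Thus $\dim E\le2$, and $\mu$ is real. If $\dim E=1$, then $\mu=1$. If $\dim E=2$, the determinant of this evaluation never vanishes and is multiplied by $\mu$ over a period, so $\mu>0$. Finally, (V1), (V2) and the connectedness of the projective space of $E$ give $\mathcal V\equiv2k+1$. □

We now connect the multipliers with $\Theta'$. Let $k=0$. Then $y=\partial_Ax$ satisfies (8) with $\theta=\tau$ and $(\delta_1,\delta_2)=(T',\Theta')$. At a maximum $\alpha$ of $x_0$ we have $p_0(\alpha)=0$ and $y_0(\alpha)=1$, so $y$ defines a state there.

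The states of $(y+cp)/(1+|c|)$ for $c\in\mathbb R$, together with those of $\pm p$, form a compact connected set. By Lemma 4, (V1) and (V2), there is $\varepsilon>0$ such that

$$\mathcal V(y+cp-z;\alpha)=1\qquad\text{for all } c\in\mathbb R\text{ and all states } z\text{ with }\|z\|_{C^1}<\varepsilon. \tag{16}$$

The same $\varepsilon$ works at every maximum, because a time shift by $T$ only relabels $c$.

**Lemma 7.** *Let $k=0$, and let $\alpha<\beta$ be maxima of $x_0$. Let $z$ be a loop perturbation for $t\ge\alpha$ with $z_0\in C^1[\alpha,\beta]$, and put $w=y-z$. Suppose that $\mathcal V(w+cp;\alpha)=1$ for all $c$ and that $w_0(\alpha)w_0(\beta)<0$. Then $\Theta'(A)\,w_0(\beta)\ge0$.*

**Proof.** Let $Z(c)$ be the number of sign changes of $w_0+cp_0$ on $[\alpha,\beta]$. By (8),

$$(w_n+cp_n)(t-\tau)=-\big(w_0+(c+\Theta')p_0\big)(t).$$

Since $\mathcal V\ge1$, inequality (15) gives $Z(c)\ge Z(c+\Theta')$ for all $c$.

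Let $h$ be the number of zeros of $p_0$ in $(\alpha,\beta)$. For large $|c|$, the function $w_0+cp_0$ has one sign change near each of them, and any others lie near the end points. Now $p_0$ is negative just after $\alpha$ and positive just before $\beta$. Hence, for large $|c|$,

$$Z(c)=\begin{cases}h,& c\,w_0(\beta)>0,\\ h+2,& c\,w_0(\beta)<0.\end{cases}$$

If $\Theta'w_0(\beta)<0$, the nonincreasing sequence $Z(r\Theta')$, $r\in\mathbb Z$, would run from $h$ to $h+2$. This is impossible. □

**Theorem 4.** *Consider a periodic solution of (2) with amplitude $A$ and index $k$ in (12).*

*(a) If $k\ge1$, it has a multiplier outside the unit circle.*

*(b) If $k=0$, it is exponentially stable when $\Theta'(A)>0$ and has a real multiplier greater than $1$ when $\Theta'(A)<0$. When $\Theta'(A)=0$, the multiplier $1$ is not algebraically simple.*

**Proof.** (a) Suppose no multiplier lies outside the unit circle. By Lemma 6, $1$ is the only multiplier on the circle, and its real eigenfunctions have $\mathcal V=2k+1$. The states with $z_1,\dots,z_n$ positive form an open set on which $\mathcal V=1$. Choose one whose spectral projection for the multiplier $1$ is nonzero. Its $r$-th iterate under the monodromy operator, divided by a suitable power of $r$, converges to an eigenvector. Monotonicity and semicontinuity give $2k+1\le1$, a contradiction.

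(b) If $\Theta'=0$, then $y$ is a loop perturbation independent of $p$, with $y(t+T)=y(t)-T'p(t)$. So $1$ is not simple.

Conversely, if $1$ is not simple, some loop perturbation $z$ independent of $p$ satisfies (8) with $\delta_2=0$. By (10), we can choose $c_1,c_2$ so that $z-c_1y-c_2p$ has two adjacent components vanishing at $t=0$. Lemma 4 gives $z=c_1y+c_2p$. Thus $c_1\ne0$ and $c_1\Theta'=0$. We conclude that $1$ is simple exactly when $\Theta'\ne0$.

Next suppose there is a multiplier $\mu>1$, with real eigenfunction $z$. By Lemma 6, $z_0\ne0$ at the maxima of $x_0$. Scale $z$ so that $z_0(\beta)=2$ at a maximum $\beta$, and take $\alpha=\beta-rT$ with $r$ large. Then $z$ is small at $\alpha$, so (16) applies and $w_0(\alpha)>0$, while $w_0(\beta)=-1$. Lemma 7 gives $\Theta'\le0$.

Finally suppose the solution is exponentially stable. Let $z$ start from the state $2y$ at a maximum $\alpha$. The one-sided derivatives of $z_n$ at $\alpha$ agree, so $z_0$ is $C^1$. The state of $w+cp$ at $\alpha$ is that of $-(y-cp)$. It has $\mathcal V=1$ by (16), and $w_0(\alpha)=-1$. By stability, $z(\cdot+rT)$ tends to a multiple of $p$, so $w_0(\alpha+rT)\to1$. Lemma 7 gives $\Theta'\ge0$.

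By Lemma 6, any multiplier other than $1$ with modulus at least $1$ is real and greater than $1$. The preceding statements therefore prove (b). □

**Remark 1.** Part (b) is an exact counterpart of Loeb's heuristic slope test for describing functions (Gelb and Vander Velde, 1968). It shows that the choice $k=0$ made by harmonic balance is necessary for stability, and that the additional condition for exponential stability is $\Theta'>0$.

### 4.5 The dependence on the delay

Put $\tau_*=\inf_{\mathcal A}\Theta$, with $\tau_*=+\infty$ if $\mathcal A$ is empty.

**Theorem 5.** *Let $\tau\ge0$ be the total delay in (2).*

*(a) If $\tau<\tau_*$, the equilibrium is asymptotically stable and attracts every solution in the box.*

*(b) If $\tau>\tau_*$, there is a periodic solution of largest amplitude $A_+(\tau)$. It is slow, and for almost every such $\tau$ it is exponentially stable. The function $A_+$ is strictly increasing.*

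*(c) If a periodic solution of amplitude $A$ exists at some delay, every larger delay $\tau$ satisfies $\tau>\tau_*$ and $A_+(\tau)>A$.*

*(d) An exponentially stable periodic solution continues as $\tau$ is slightly increased, and for every $i$,*
$$\frac{d}{d\tau}\max X_i>0>\frac{d}{d\tau}\min X_i .$$

**Proof.** By Theorem 2, every periodic solution at delay $\tau$ has $\Theta(A)\le\tau$.

(a) There is consequently no periodic solution. If $K\le1$, equation (14) has no root with $\operatorname{Re}\lambda\ge0$. If $K>1$, then $\tau<\tau_*\le\tau_H$ by Proposition 1. As the gain in (14) rises from $0$ to $K$, an imaginary root would require a frequency $\omega\le\omega_H$ satisfying (1), which is impossible. So the equilibrium is linearly stable in both cases. By (R2) it attracts every solution.

(b) By Lemma 5, the nonempty set $\{A\in\mathcal A:\Theta(A)\le\tau\}$ contains its supremum $A_+$. Since $\mathcal A$ is open, $\Theta(A_+)=\tau$ and $\Theta'(A_+)\ge0$. The sets increase with $\tau$, and $\Theta(A_+(\tau))=\tau$, so $A_+$ is strictly increasing. The critical values of a $C^1$ function of one variable have measure zero. For all other $\tau$, Theorem 4 gives exponential stability.

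(c) Here $\Theta(A)<\tau$, so the claim follows from the construction of $A_+$.

(d) By Theorem 4, $k=0$ and $\Theta'(A)>0$. Locally $A=\Theta^{-1}(\tau)$, and Theorem 1(c) applies. □

## 5 Applications to Biochemical Oscillators

### 5.1 Hill networks

**Corollary 1.** *For a Hill network, $\mathcal A$ is empty if $K\le1$, and $\mathcal A=(0,M)$ if $K>1$. In the second case, $\Theta(A)\to\tau_H$ as $A\to0$ and $\Theta(A)\to\infty$ as $A\to M$.*

**Proof.** We use the standard Schwarzian argument (Singer, 1978). A Hill function has Schwarzian derivative $(1-\nu^2)/(2v^2)\le0$. Hence $H=g\circ g$ has nonpositive Schwarzian derivative, so $(H')^{-1/2}$ is convex. This function is analytic. It is not identically $1$, because $H$ maps $J_0$ into its interior. So $H'$ equals $1$ at most twice, and exceeds $1$ between two such points.

Nonzero fixed points of $H$ come in pairs $v,g(v)$ of opposite sign. By the mean value theorem there is at most one pair, and its existence forces $H'(0)>1$. Also $H(v)<v$ at the right end of $J_0$. The set $\{v>0:H(v)>v\}$ is therefore empty for $K\le1$ and equals $(0,M)$ for $K>1$. Apply Theorem 3, Proposition 1 and Lemma 5. □

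**Remark 2.** Hori and Hara (2012) left open the reliable computation of bias and amplitude. For a Hill network with $K>1$, equation (9) has an invertible derivative along the entire interval $(0,M)$. Continuation in $A$ from the sinusoidal limit therefore meets no fold or branch point. By (12), it reaches every periodic orbit, stable or unstable, at every delay. We make no claim about the computational cost.

### 5.2 The repressilator and the somitogenesis clock

Consider a Hill network of $N$ repressors, with $N$ odd, whose kinetic constants and Hill coefficients are the same for all genes. The delays are arbitrary. The cases $N=1$ and $N=3$ are the Hes7 model and the repressilator.

Let $P_i$ be the concentration of protein $i$, let $d_i$ be the sum of the delays between $P_i$ and $P_{i+1}$, and put $\bar\tau=\tau/N$. Write $\Lambda^{(1)}$ for the kinetic lag of the one-gene loop.

**Theorem 6.** *The ring and the one-gene loop have the same waves. The periodic solutions of the ring are given by*
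$$\omega(A)\big(\bar\tau+\Lambda^{(1)}(A)\big)=(2k+1)\pi/N .$$
*In each of them $P_{i+1}(t)=P_i(t+\varphi_i/\omega)$, where*

$$\varphi_i=\Big(1-\frac{2k+1}{N}\Big)\pi-\omega\,(d_i-\bar\tau). \tag{17}$$

**Proof.** The two loops have the same chain (3), and we may use the same intervals for every gene. Since $N$ is odd, a wave of the one-gene loop is a wave of the ring.

Conversely, the map $x\mapsto(-x_{i+2})_i$ sends waves of the ring to waves of the ring and preserves their nesting. It induces an increasing map of $\mathcal A$ whose $N$-th iterate is the identity, by (4). Such a map is itself the identity. By Theorem 1(b), $(-x_{i+2})_i$ is a time shift of $x$, so $x$ is a wave of the one-gene loop.

It follows that $\Lambda=N\Lambda^{(1)}$, and (12) gives the balance equation. Also $x_{i+2}(t)=-x_i(t+T/2-\Lambda^{(1)})$. In the original variables this reads $P_{i+1}(t)=P_i(t+T/2-\Lambda^{(1)}-d_i)$, which is (17). □

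For $k=0$, (17) is the phase formula in Theorem 2 of Hori and Hara (2012), with the true frequency in place of its estimate. Related reductions of symmetric rings to a single equation are used by Garab and Krisztin (2011).

### 5.3 Odd saturating regulation

The next result covers linear steps and functions such as $\tanh$. It thus includes logistic regulation with the equilibrium at the midpoints.

**Theorem 7.** *Suppose $K>1$, the intervals $J_i$ in (3) are symmetric, each $f_i$ is odd, and each $e_i(v)=vf_i'(v)/f_i(v)$ is nonincreasing for $v>0$. Then $\mathcal A=(0,M)$ and $T'(A)>0$ throughout. Hence $dT/d\tau>0$ for every exponentially stable periodic solution.*

The proof is in Appendix A. The condition on $e_i$, and the idea of comparing an orbit with its dilations, come from the scalar theory of Cao (1996). Garab and Krisztin (2011) studied the scalar period function under this condition. Here the rates and functions may differ between stages.

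## 6 Biological Insights

**Amplitude.** Under Assumption 1, slightly lengthening any transcription or translation delay raises the peak and lowers the trough of every species in an exponentially stable oscillation. No increase of the delay can remove all periodic solutions. If the kinetics are known, the peak of one species determines the period and the ranges of all the others. For an exponentially stable oscillation it also determines the total delay, through $\tau=\Theta(A)$.

**Frequency.** For given kinetics, the delay changes the frequency only by moving the oscillation along the fixed curve $\omega(A)$. The harmonic balance rule that a longer delay slows the clock holds for exponentially stable oscillations in the class of Theorem 7, however distorted their waveforms are.

**Phase.** The lag between consecutive species is the explicit delay plus a kinetic lag that depends only on the amplitude. For identical repressors, the harmonic balance phase formula is exact when it is evaluated at the true frequency.

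## 7 Conclusion

For negative cyclic feedback under Assumption 1, we have classified the periodic solutions at all delays by one nested family of waves. Two functions of the amplitude, $T$ and $\Theta$, determine at which delays each wave occurs and whether it is exponentially stable. For Hill networks that can oscillate, the family is a single curve over an explicit interval.

These functions are not given in closed form. We have not shown that $\Theta$ is monotone, so we do not assert uniqueness of the oscillation at a fixed delay. Monotonicity of $T$ has been proved only under the hypotheses of Theorem 7.

## A The proof of Theorem 7

Since $0<e_i\le e_i(0)=1$, the ratio $g(g(v))/v$ is nonincreasing for $v>0$. Theorem 3 then gives $\mathcal A=(0,M)$. The $f_i$ are not all linear, because $K>1$ and $g$ maps $J_0$ into itself.

If $x$ is a wave, so is $-x$. The ranges of $x_0$ and $-x_0$ have equal length, so by Theorem 1(b) these two waves are time shifts of each other. In particular $\min x_i=-\max x_i$.

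Using (10), define

$$\kappa_i=\frac{p_i^2-x_i\dot p_i}{W_i},\qquad b=\min_{i,t}\kappa_i(t).$$

Each $\kappa_i$ is analytic and periodic, and $\kappa_{i+n}$ is a time shift of $\kappa_i$. So $b$ is well defined and continuous in $A$. At a zero of $p_i$ we have $\kappa_i=x_i/y_i>0$. For small $A$ we have $b>0$, because $x_i/A$ is $C^2$-close to a sinusoid.

**Step 1: passage through a nonlinearity.** Put $u=f_i(x_{i-1})$ and $\eta=f_i'(x_{i-1})y_{i-1}$. Then $\dot\eta\dot u-\eta\ddot u=f_i'(x_{i-1})^2W_{i-1}>0$. Differentiating $u/\dot u=x_{i-1}/(e_i(x_{i-1})p_{i-1})$ gives

$$\hat\kappa:=\frac{\dot u^2-u\ddot u}{\dot\eta\dot u-\eta\ddot u}=\frac{\kappa_{i-1}}{e_i(x_{i-1})}+\frac{p_{i-1}^2\,x_{i-1}\,(1/e_i)'(x_{i-1})}{W_{i-1}}. \tag{18}$$

The last term is nonnegative. If $b\ge0$, it follows that $\hat\kappa\ge\kappa_{i-1}\ge b$.

For $c\in\mathbb R$, put $w=x_i-by_i+cp_i$ and $\hat w=w+\dot w/a_i=u-b\eta+c\dot u$. Then

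$$\dot wp_i-w\dot p_i=(\kappa_i-b)W_i,\qquad \dot{\hat w}\dot u-\hat w\ddot u=(\hat\kappa-b)f_i'(x_{i-1})^2W_{i-1}. \tag{19}$$

**Step 2: if $b\ge0$, the minimum is attained at a zero of some $p_i$.** Let $\kappa_i(t_0)=b$. We may assume $p_i(t_0)\ne0$ and $\kappa_i\not\equiv b$. Then $\kappa_i-b$ vanishes at $t_0$ to a finite even order $2d\ge2$.

Choose $c$ so that $w(t_0)=0$. By (19), $w$ vanishes to order $2d+1$, so $\hat w$ vanishes to order $2d$. Hence $\hat\kappa(t_0)=b$, and so $\kappa_{i-1}(t_0)=b$. If $p_{i-1}(t_0)\ne0$, then $\hat\kappa-b$ would vanish to the odd order $2d-1$, contrary to $\hat\kappa\ge b$. Thus $p_{i-1}(t_0)=0$, as required.

In particular, $b\ge0$ implies $b>0$. By continuity, $b>0$ on all of $(0,M)$.

**Step 3: the sign of $T'$.** Choose $i$ such that $\kappa_i=b$ at a zero of $p_i$. Since $\min x_i=-\max x_i$ for all $A$, the function $x_i-by_i$ vanishes at every zero of $p_i$. So $\rho=(x_i-by_i)/p_i$ is smooth on $\mathbb R$. It is nondecreasing by (19), and (8) gives

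$$\rho(t+T)-\rho(t)=bT'.$$

Hence $T'\ge0$, with equality only if $\kappa_i\equiv b$.

If $\kappa_i\equiv b$, then $w\equiv0$ for a suitable $c$, by (19) and analyticity. So $\hat\kappa\equiv b$. Since $b>0$, (18) forces $\kappa_{i-1}\equiv b$ and $e_i\equiv1$ on the range of $x_{i-1}$. Thus $f_i$ is linear. Repeating the argument makes every $f_i$ linear, a contradiction. Therefore $T'>0$.

For an exponentially stable solution, Theorem 4 now gives $dT/d\tau=T'/\Theta'>0$. □
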